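# A short proof of output agreement in networks with unmatched disturbances and algebraic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of three local convergence theorems of Monshizadeh and De Persis. They concern connected port-Hamiltonian networks with strictly convex Hamiltonians, positive definite nodal dissipation, constant disturbances and algebraic nodes. Provided that the relevant equilibrium exists, nearby solutions reach output agreement, and integral controllers at a subset of the nodes enforce a prescribed output. For identity input matrices and a connected communication graph, a distributed controller also minimizes a quadratic steady-state cost. We identify the limit in advance as the minimizer of an energy on an affine space, and obtain convergence by integrating one convexity inequality. The proof needs no invariance principle, no second derivatives and no uniqueness of solutions.

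## I. Introduction

Many tasks in cooperative control ask dynamically coupled agents to reach a common output. Passivity is the usual tool for such tasks, see e.g. [2], [4], [5], [12], and frequency regulation under unknown loads is a standard application [14].

Monshizadeh and De Persis [8] studied strictly dissipative port-Hamiltonian nodes joined by undamped edges, with strictly convex Hamiltonians and constant disturbances. Some nodes are algebraic, and some have no control input. Their three theorems treat the uncontrolled network, a decentralized controller and an optimal distributed controller. Each is local and assumes that a suitable equilibrium exists. An extension to time-varying disturbances appeared in [9].

Each proof in [8] substitutes the algebraic equations into the differential ones, differentiates an energy block by block along the reduced system, and examines the invariant set supplied by LaSalle's principle. That principle gives convergence to a set. The equilibria need not be isolated, so convergence to a point requires a further step, which [8] leaves implicit. For power network models, the invariance principle has been avoided by constructing strict Lyapunov functions [11], [13]. These constructions involve small parameters and a positivity condition on a Hessian, which strict convexity does not provide.

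In this paper we prove all three theorems by naming the limit first. The edge and controller states move in an affine space fixed by the initial condition. The energy has a unique minimizer over that space, and the first-order condition says that this minimizer is an equilibrium. Convexity bounds the excess energy by a total derivative plus a multiple of the square root of the dissipation. One integration then gives convergence. No reduced dynamics is computed, and no invariant set is analyzed.

The ingredients have earlier sources. The shifted energy is the one used in [8], following [7]; see also [10]. Writing the power balance directly for the differential-algebraic system is standard for port-Hamiltonian descriptor systems [3]. Invariant affine spaces determine the limits of linear mass-spring-damper networks in [12]. The main estimate adapts the proof that a damped particle minimizes a convex potential [1], [6], and its cross term is of the Chetaev type used in [11], [13]. Our contribution is to adapt this minimization argument to algebraic nodes, nonquadratic nodal energies and both controllers, so that it replaces the three proofs of [8].

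Sections II and III state the theorems, numbered as in [8]. Section IV specializes them to a microgrid, and Section V concludes. The self-contained proof is in Section VI.

**Notation.** Dropping a node or edge index means stacking vectors, forming a block diagonal matrix, or summing Hamiltonians. Thus $x=\operatorname{col}(x_i)$, $R=\operatorname{blockdiag}(R_i)$ and $H_n=\sum_i H_{n,i}$. We write $x^j$ for the stack of the $x_i$ with $i\in\mathcal I_j$, and $\mathbf 1$ for a vector of ones. Positive definite matrices are symmetric.

## II. Analysis

Let $\mathcal G$ be a connected undirected graph with $N$ nodes, $M$ edges and incidence matrix $B$. Its node set is a disjoint union $\mathcal I=\mathcal I_1\cup\mathcal I_2$. The nodes obey

$$
\begin{aligned}
\dot x_i&=(J_i-R_i)\nabla H_{n,i}(x_i)+G_i(\sigma_i+d_i), && i\in\mathcal I_1,\\
0&=(J_i-R_i)\nabla H_{n,i}(x_i)+G_i(\sigma_i+d_i), && i\in\mathcal I_2,\\
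y_i&=G_i^T\nabla H_{n,i}(x_i), && i\in\mathcal I,
\end{aligned}\tag{1}
$$

and are coupled through edge states $\eta_k\in\mathbb R^m$ by

$$
\dot\eta=(B^T\otimes I)y,\qquad \sigma=-(B\otimes I)\nabla H_e(\eta).\tag{2}
$$

The following assumptions hold throughout. The matrices $J_i$ are skew-symmetric, the $R_i$ are positive definite, $G_i\in\mathbb R^{n\times m}$, and the disturbances $d_i$ are constant. The functions $H_{n,i}$ and $H_{e,k}$ are differentiable and strictly convex, hence $C^1$, on open convex sets $\Omega_n\subseteq\mathbb R^n$ and $\Omega_e\subseteq\mathbb R^m$, respectively.

A state is *consistent* if it satisfies the algebraic equations. A *solution* is a continuous curve that satisfies all the equations, has $C^1$ differential variables, and is continued forward as far as possible. We call a neighborhood *admissible* if a solution starts at each of its consistent states and every such solution is defined for all $t\ge0$.

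A point $(\bar x,\bar\eta)$ is an equilibrium exactly when

$$
0=(J-R)\nabla H_n(\bar x)-G(B\otimes I)\nabla H_e(\bar\eta)+Gd\tag{3}
$$

and $(B^T\otimes I)G^T\nabla H_n(\bar x)=0$. Since $\mathcal G$ is connected, the second condition is output agreement:

$$
G_i^T\nabla H_{n,i}(\bar x_i)=y^*\quad\text{for all } i\in\mathcal I,\tag{4}
$$

for some $y^*\in\mathbb R^m$.

**Theorem 1.** *Let $(\bar x,\bar\eta)\in\Omega_n^N\times\Omega_e^M$ be an equilibrium of (1)–(2). It has an admissible neighborhood from which every solution converges to an equilibrium $(\bar x,\hat\eta)$. In particular, all outputs converge to the common vector $y^*$ in (4).*

The proof is in Section VI.

## III. Control

Now let $y^*$ be prescribed, and let $\mathcal I_c\subseteq\mathcal I$ be a nonempty set of controlled nodes, differential or algebraic. In (1), replace $d_i$ by

$$
u_i+\delta_i,\qquad\text{with } u_i=0 \text{ for } i\notin\mathcal I_c.\tag{5}
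$$

The disturbances $\delta_i$ are constant and may act at every node.

**Feasibility condition.** There are $\bar x\in\Omega_n^N$, $\bar\eta\in\Omega_e^M$ and a constant input $\bar u$, zero outside $\mathcal I_c$, such that (3) and (4) hold with $d=\bar u+\delta$.

**Theorem 2.** *Under the feasibility condition, connect (1), (2), (5) to the decentralized controller*

$$
\dot\xi_i=y^*-y_i,\qquad u_i=\xi_i,\qquad i\in\mathcal I_c,\tag{6}
$$

*and put $\bar\xi_i=\bar u_i$. Then $(\bar x,\bar\eta,\bar\xi)$ has an admissible neighborhood from which every solution converges to a closed-loop equilibrium $(\bar x,\hat\eta,\hat\xi)$. In particular, $y_i\to y^*$ for every $i\in\mathcal I$.*

The proof is in Section VI.

**Remark 3.** In [8] it is also assumed that each $G_i$ has full column rank and that some differential node is controlled. Neither assumption is needed here. The reference value $\bar\xi_i=d_i-\delta_i$ is the one used in the proof in [8]; the statement there omits the term $\delta_i$.

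For the optimal problem, take $G_i=I$ as in [8]. Summing (3) over the nodes shows that every feasible steady-state input satisfies

$$
\sum_{i\in\mathcal I_c}u_i=-\sum_{i\in\mathcal I}\big((J_i-R_i)y^*+\delta_i\big).\tag{7}
$$

Given positive definite matrices $Q_i$, the cost $\frac12\sum_{i\in\mathcal I_c}u_i^TQ_iu_i$ is minimized subject to (7) by

$$
\bar u_i=Q_i^{-1}\lambda,\qquad
\lambda=-\Big(\sum_{i\in\mathcal I_c}Q_i^{-1}\Big)^{-1}\sum_{i\in\mathcal I}\big((J_i-R_i)y^*+\delta_i\big).\tag{8}
$$

Indeed, $\bar u$ satisfies (7), and a perturbation $h$ with $\sum h_i=0$ raises the cost by $\frac12\sum h_i^TQ_ih_i$.

**Feasibility condition with optimality.** The feasibility condition holds with the input (8). This includes the existence of $\bar x\in\Omega_n^N$ with $\nabla H_{n,i}(\bar x_i)=y^*$, which is implicit in the statement in [8].

**Theorem 4.** *Let $G_i=I$ for all $i$, let $(\mathcal I_c,\mathcal E_c)$ be a connected undirected graph, and assume the feasibility condition with optimality. Connect (1), (2), (5) to the distributed controller*

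$$
\dot\xi_i=\sum_{j:\{i,j\}\in\mathcal E_c}(\xi_j-\xi_i)+Q_i^{-1}(y^*-y_i),\qquad u_i=Q_i^{-1}\xi_i,\qquad i\in\mathcal I_c,\tag{9}
$$

*and put $\bar\xi=\mathbf 1\otimes\lambda$. Then $(\bar x,\bar\eta,\bar\xi)$ has an admissible neighborhood from which every solution converges to a closed-loop equilibrium $(\bar x,\hat\eta,\bar\xi)$. In particular, $y_i\to y^*$ for every $i\in\mathcal I$, and the inputs converge to the optimal values (8).*

The proof is in Section VI.

## IV. Case study

The microgrid model considered in [8] is

$$
\dot\eta=B^T\omega,\qquad M_i\dot\omega_i=-A_i\omega_i-(B\Gamma\sin\eta)_i+u_i+\delta_i.
$$

Here $\omega_i$ is a frequency deviation, $A_i>0$, and $\Gamma=\operatorname{diag}(\gamma_k)$ with $\gamma_k>0$. Generators have $M_i>0$. Inverters and loads have $M_i=0$, and loads are uncontrolled.

Take $x_i=M_i\omega_i$ and $H_{n,i}=x_i^2/(2M_i)$ at the generators, and $x_i=\omega_i$ and $H_{n,i}=x_i^2/2$ elsewhere. With $H_{e,k}=-\gamma_k\cos\eta_k$ on $(-\pi/2,\pi/2)$, this is the network of Section III with $J_i=0$, $R_i=A_i$ and $G_i=1$.

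Under the feasibility and connectivity assumptions of Theorem 4 with $y^*=0$, the controller (9) locally restores the nominal frequency and attains the optimal dispatch. By Remark 3, this includes the case in which only inverters are controlled.

## V. Conclusions

The three local agreement theorems of [8] follow from one fact: near an equilibrium, the network minimizes its shifted energy over the affine space in which it moves. The proof uses a power balance and a convexity inequality. It also determines which equilibrium is reached from a given initial state.

## VI. Appendix

**A common form.** Both controllers can be written as

$$
\dot\xi=-L\xi+K^T(\mathbf 1\otimes y^*-y),\qquad u=K\xi.
$$

For (6), $L=0$ and $K$ places $\xi_i$ at node $i$. For (9), $L=L_c\otimes I$, where $L_c$ is the Laplacian of the communication graph, and $K$ places $Q_i^{-1}\xi_i$ at node $i$. For the uncontrolled network, omit $\xi$ and its blocks in what follows.

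Fix an equilibrium $(\bar x,\bar\eta,\bar\xi)$ with $\bar x\in\Omega_n^N$ and $\bar\eta\in\Omega_e^M$. Put $q=\operatorname{col}(\eta,\xi)$ and $\Omega_q=\{q:\eta\in\Omega_e^M\}$, and define

$$
\begin{aligned}
W_i(x_i)&=H_{n,i}(x_i)-H_{n,i}(\bar x_i)-\nabla H_{n,i}(\bar x_i)^T(x_i-\bar x_i),\\
U(q)&=H_e(\eta)-H_e(\bar\eta)-\nabla H_e(\bar\eta)^T(\eta-\bar\eta)+\tfrac12|\xi-\bar\xi|^2.
\end{aligned}
$$

On $\Omega_n$ and $\Omega_q$, these functions are strictly convex and nonnegative, and they vanish only at $\bar x_i$ and $\bar q$.

Let $s=\operatorname{col}(\nabla W_i(x_i))$ and $w=\nabla U(q)$. Set $p_i=x_i-\bar x_i$ for $i\in\mathcal I_1$ and $p_i=0$ for $i\in\mathcal I_2$. After the equilibrium equations are subtracted, the whole system, constraints included, reads

$$
\dot p=(J-R)s-Cw,\qquad \dot q=C^Ts-Dw,\tag{10}
$$

where $C=G\,[\,B\otimes I\;\;\,{-K}\,]$ and $D=\operatorname{blockdiag}(0,L)$. The matrix $D$ is symmetric and positive semidefinite. Let $S=\operatorname{im}C^T+\operatorname{im}D$.

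**Proposition 5.** *The equilibrium $(\bar x,\bar q)$ of (10) has an admissible neighborhood from which every solution converges to an equilibrium $(\bar x,\hat q)$. The point $\hat q$ is the unique minimizer of $U$ on $(q(0)+S)\cap\Omega_q$.*

**Proof.** *Step 1: the energy confines the solutions.* Let $V=\sum_{i\in\mathcal I_1}W_i(x_i)+U(q)$. While a solution lies in $\Omega=\Omega_n^N\times\Omega_q$, (10) gives

$$
\dot V=s^T\dot p+w^T\dot q=-s^TRs-w^TDw\le0.\tag{11}
$$

The constraints say that $\nabla W_i(x_i)=(J_i-R_i)^{-1}(Cw)_i$ for $i\in\mathcal I_2$, where the inverse exists because $R_i>0$. On $\Omega_n$, the map $\nabla W_i$ is injective by strict convexity. It is also open. To see this, fix a small sphere about a point $z_0$. The function $W_i(z)-g^Tz$ is larger on that sphere than at $z_0$ when $g=\nabla W_i(z_0)$, hence for all nearby $g$, and so it has a critical point inside. Thus $\nabla W_i$ has a continuous inverse near $0$. Since $w=0$ at $\bar q$, the constraints determine $x^2$ as a continuous function of $q$ near $\bar q$.

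Take a closed ball about $(\bar x^1,\bar q)$ on which this function and $V$ are defined. Choose $\rho>0$ below the minimum of $V$ on its boundary. The convex set $\{(x^1,q):V\le\rho\}$ contains the center and misses the boundary, so it is a compact subset of the interior. Hence

$$
Z=\{(x,q)\in\Omega:\ (x,q)\text{ is consistent and }V\le\rho\}
$$

is compact, and by (11) no solution leaves $Z$. Inside the ball, $(x^1,q)$ obeys an ordinary differential equation with continuous right-hand side. By Peano's existence theorem and continuation in a compact set, the neighborhood $\{(x,q)\in\Omega:V<\rho\}$ is admissible. Fix any solution starting there.

*Step 2: the candidate limit.* By (10), $q(t)\in q(0)+S$. The set $\{U\le\rho\}$ is compact and contains $q(0)$. Therefore $U$ has a minimizer $\hat q$ on $(q(0)+S)\cap\Omega_q$, unique by strict convexity. Its gradient there is orthogonal to $S$, that is,

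$$
C\nabla U(\hat q)=0,\qquad D\nabla U(\hat q)=0.\tag{12}
$$

So $(\bar x,\hat q)$ is an equilibrium of (10).

The solution stays in the compact set $Z_0=\{(x,q)\in Z:q\in q(0)+S\}$. On $Z_0$ we have $V\ge U(\hat q)$. Equality holds only at $(\bar x,\hat q)$, because it forces $x^1=\bar x^1$ and $q=\hat q$, and $q$ determines $x^2$. By compactness, it suffices to prove that $V(t)\to U(\hat q)$.

*Step 3: the convexity estimate.* Using a fixed linear right inverse of $[\,C^T\;\;D\,]$ on $S$, write

$$
q-\hat q=C^Ta+Db,
$$

with $a$ and $b$ linear in $q-\hat q$. Convexity of the $W_i$ and of $U$ gives

$$
V-U(\hat q)\le s^Tp+w^T(q-\hat q)=s^Tp+a^TCw+b^TDw.
$$

Substituting $Cw=(J-R)s-\dot p$ from (10), we get

$$
V-U(\hat q)+\frac{d}{dt}(a^Tp)\le p^T(s+\dot a)+a^T(J-R)s+b^TDw.\tag{13}
$$

The vectors $p$, $a$, $b$ are bounded, and $\dot a$ is linear in $\dot q=C^Ts-Dw$. The right-hand side of (13) is therefore at most a constant times $|s|+|Dw|$. Since $R>0$ and $|Dw|^2\le\|D\|\,w^TDw$, equation (11) bounds it by $c\sqrt{-\dot V}$ for some constant $c$.

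Now integrate (13) over $[0,t]$. Monotonicity of $V$ on the left and the Cauchy–Schwarz inequality on the right give

$$
0\le t\,\big(V(t)-U(\hat q)\big)\le 2\sup_{[0,\infty)}|a^Tp|+c\sqrt{t\,V(0)}.
$$

Dividing by $t$ shows that $V(t)\to U(\hat q)$. ∎

**Proof of Theorem 1.** Apply Proposition 5 with $q=\eta$. Since $x\to\bar x$, (4) gives $y_i\to y^*$. ∎

**Proof of Theorem 2.** The feasibility condition makes $(\bar x,\bar\eta,\bar\xi)$ a closed-loop equilibrium. Apply Proposition 5 and (4). ∎

**Proof of Theorem 4.** Feasibility and $L(\mathbf 1\otimes\lambda)=0$ make $(\bar x,\bar\eta,\bar\xi)$ a closed-loop equilibrium. Proposition 5 gives convergence to an equilibrium $(\bar x,\hat\eta,\hat\xi)$, and (4) gives $y_i\to y^*$.

The communication graph is connected, so the second equation in (12) yields $\hat\xi-\bar\xi=\mathbf 1\otimes\alpha$ for some vector $\alpha$. Sum the first equation in (12) over the nodes. Since $G=I$ and $\mathbf 1^TB=0$, this gives $\sum_{i\in\mathcal I_c}Q_i^{-1}\alpha=0$. Hence $\alpha=0$, and $u_i\to Q_i^{-1}\lambda$ for all $i\in\mathcal I_c$. ∎
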